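\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}

\title{Prioritizing Recurrent Services:\\ A Short Proof of the Two-Class Fluid Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the two-class fluid queue of Feng, Hu and Kuang, which has no external arrivals and equal service rates and holding costs. A fraction $r_k$ of the served work of class $k$ comes back at rate $\gamma_k$, and $r_1<r_2$. Their theorem says that fixed priority to class 1 is optimal if $r_1\gamma_1\le r_2\gamma_2$, and that otherwise no fixed priority policy is optimal from all initial states over a long horizon. We derive both statements from one elementary inequality, which compares a priority policy with an arbitrary admissible allocation. The proof needs no optimal control theory, no formula for the cost of a priority policy, and no asymptotic expansion. It also gives an explicit horizon beyond which the second statement holds.
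\end{abstract}

\section{Introduction}

A patient who is discharged, or a caller whose question is answered, may soon need service again. A scheduler in such a system therefore chooses both whom to serve now and what demand to face later. \citet{feng2025} study this choice in a fluid model with two classes, which differ only in their return probabilities $r_1<r_2$ and their return rates $\gamma_1,\gamma_2$. In terms of the \emph{effective return rates} $\kappa_k=r_k\gamma_k$, their main theorem has two parts:
\begin{enumerate}
\item When $\kappa_1\le\kappa_2$, it is optimal to put class 1 first in every state.
\item When $\kappa_1>\kappa_2$ and the horizon is long enough, neither priority order is optimal from all initial states.
\end{enumerate}

The original proof treats the two parts by different methods. For the first, it appeals to Pontryagin's principle. For the second, it solves for the trajectories of both priority policies, describes their clearing times by implicit equations, and expands their costs, to third order for small loads and to leading order for large loads.

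We prove the whole theorem with one inequality. The idea is to track \emph{cumulative} service and to stop the comparison when the priority policy first leaves capacity unused. Until then, no competitor has given more service to the favored class, or more service in total. From then on, the priority policy incurs no cost. These facts bound the advantage of the priority policy from below by a single integral, and each case of the theorem follows by checking the sign of that integral.

\section{Related Literature}

First, this note builds on \citet{feng2025}, whose model has returns of the Erlang-R type \citep{yomtov2014}. We know of no other proof of their theorem. Besides the model and the statement, we take three things from them: the representation of the primary queues as linear functionals of the control, the inequality $G_1\le G_2$ of Section~\ref{sec:part1}, and the idea of refuting one priority order with a small load and the other with a large load. They obtain $G_1\le G_2$ by a case analysis of a derivative, which we replace with a one-line formula. Our main addition is Lemma~\ref{lem:compare}, which replaces both the minimum principle and the cost calculations. It also treats the nonnegativity of the queues directly. Such state constraints generally add multipliers to the minimum principle \citep{hartl1995}, whereas the original argument uses the costates of the unconstrained problem.

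Second, the ingredients of the lemma have precedents in queueing theory. Splitting a linear cost into a term for all classes and a term for the favored class is the conservation-law argument for priority rules; see \citet{shanthikumar1992}. Index rules for single-server fluid networks with instantaneous feedback appear in \citet{chen1993}. Our proof that priority maximizes the cumulative service of the favored class is a first-passage comparison, of the kind used to show that the regulator in a Skorokhod problem is minimal. \citet[Theorem 3.17]{wang2026} give such an argument for convolution kernels. We use none of these results, and prove everything that we need.

\section{The Model}

Each class $k\in\{1,2\}$ has a primary queue $q_k^p$, which holds work waiting for service, and a return queue $q_k^r$, which holds work that will come back. The parameters satisfy $0<r_1<r_2<1$ and $\gamma_1,\gamma_2,\mu>0$. An allocation is a measurable function $u=(u_1,u_2)$ of time with $u_1,u_2\ge0$ and $u_1+u_2\le1$. From a nonnegative initial state, the queues follow
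\begin{equation}\label{eq:dyn}
\dot q_k^p=-\mu u_k+\gamma_kq_k^r,\qquad \dot q_k^r=r_k\mu u_k-\gamma_kq_k^r
\end{equation}
almost everywhere. The allocation is \emph{admissible} if no queue becomes negative. Its cost over a horizon $T>0$ is
\[
J_T(u)=\int_0^T\bigl(q_1^p(t)+q_2^p(t)\bigr)\,dt .
\]
A \emph{policy} is a feedback rule $u(t)=\psi(q(t))$ that generates admissible allocations. It is \emph{optimal} if, from every initial state, it minimizes $J_T$ among all admissible allocations.

A \emph{fixed priority policy} for class $i$ sets $u_i=1$ whenever $q_i^p>0$, and otherwise serves the inflow of class $i$ as far as capacity allows. A policy that is not a fixed priority policy for either class is called \emph{state-dependent}. Let $j$ denote the class other than $i$. We write $\psi^i$ for the fixed priority policy that offers all remaining capacity to class $j$:
\begin{equation}\label{eq:prio}
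u_i=\begin{cases}1,&q_i^p>0,\\ \min\{1,\gamma_iq_i^r/\mu\},&q_i^p=0,\end{cases}
\qquad
u_j=\begin{cases}1-u_i,&q_j^p>0,\\ \min\{1-u_i,\gamma_jq_j^r/\mu\},&q_j^p=0.\end{cases}
\end{equation}

This rule has an admissible trajectory from every initial state. Serve only class $i$ until $q_i^p=0$ and $\gamma_iq_i^r\le\mu$. Next, serve class $i$ at its inflow rate and give the rest to class $j$, until $q_j^p=0$ and $\gamma_1q_1^r+\gamma_2q_2^r\le\mu$. From then on, serve both classes at their inflow rates. Capacity suffices, because a class served at its inflow rate has a nonincreasing return queue. The queue being drained in either of the first two phases stays nonnegative, because its derivative is positive at any zero before the phase ends.

\section{Main Results}

Recall that $\kappa_k=r_k\gamma_k$, and let
\[
T_0=\frac{1}{(r_2-r_1)(1-r_1)\gamma_2}.
\]
The following is the theorem of \citet{feng2025}, with their requirement of a sufficiently long horizon made explicit.

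\begin{theorem}\label{thm:main}
In the model above, the following hold.
\begin{enumerate}
\item Suppose $\kappa_1\le\kappa_2$. Then $\psi^1$ is optimal for every horizon $T>0$.
\item Suppose $\kappa_1>\kappa_2$, and let $L>T_0$. Then each fixed priority policy has an initial state from which it is strictly suboptimal for all $T\ge L$. In particular, for $T>T_0$ no fixed priority policy is optimal, and every optimal policy is state-dependent.
\end{enumerate}
\end{theorem}

As in the original paper, the last clause follows from the definition of a state-dependent policy; neither proof constructs an optimal policy in that regime.

The reason for the dichotomy can be seen in the function
\[
G_k(t)=r_k(1-e^{-\gamma_kt})\in[0,1),
\]
the fraction of a served unit of class $k$ that has come back within time $t$. Serving that unit lowers the primary queue $t$ time units later by $1-G_k(t)$, so service is better spent on the class with the smaller $G_k$. The function $G_k$ starts from zero with slope $\kappa_k$ and tends to $r_k$. If $\kappa_1\le\kappa_2$, then $G_1\le G_2$ at all times. If $\kappa_1>\kappa_2$, then class 2 is the better choice over short spans and class 1 over long ones. Appendix~\ref{sec:proof} turns this comparison into a proof.

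\begin{thebibliography}{6}

\bibitem[Chen and Yao(1993)]{chen1993}
Hong Chen and David~D. Yao.
\newblock Dynamic scheduling of a multiclass fluid network.
\newblock \emph{Operations Research}, 41(6):1104--1115, 1993.

\bibitem[Feng et~al.(2025)Feng, Hu, and Kuang]{feng2025}
Lin (Franklin) Feng, Yue Hu, and Xu Kuang.
\newblock Prioritizing recurrent services.
\newblock arXiv:2509.11383, 2025.

\bibitem[Hartl et~al.(1995)Hartl, Sethi, and Vickson]{hartl1995}
Richard~F. Hartl, Suresh~P. Sethi, and Raymond~G. Vickson.
\newblock A survey of the maximum principles for optimal control problems with state constraints.
\newblock \emph{SIAM Review}, 37(2):181--218, 1995.

\bibitem[Shanthikumar and Yao(1992)]{shanthikumar1992}
J.~George Shanthikumar and David~D. Yao.
\newblock Multiclass queueing systems: Polymatroidal structure and optimal scheduling control.
\newblock \emph{Operations Research}, 40:S293--S299, 1992.

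\bibitem[Wang and Chakraborty(2026)]{wang2026}
Mingrui Wang and Prakash Chakraborty.
\newblock Volterra-Skorokhod reflection and fluid limits of loss queues.
\newblock arXiv:2610.22607, 2026.

\bibitem[Yom-Tov and Mandelbaum(2014)]{yomtov2014}
Galit~B. Yom-Tov and Avishai Mandelbaum.
\newblock Erlang-R: A time-varying queue with reentrant customers, in support of healthcare staffing.
\newblock \emph{Manufacturing \& Service Operations Management}, 16(2):283--299, 2014.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We first state the comparison inequality. Sections~\ref{sec:part1} and~\ref{sec:part2} deduce the two parts of the theorem from it, and Section~\ref{sec:lemma} proves it. Dividing all queue lengths by $\mu$, we may assume that $\mu=1$.

Fix an initial state and a class $i$, and let $j$ be the other class. Let $u^*$ be an allocation generated by $\psi^i$, and let $u$ be any admissible allocation. Stars mark quantities under $u^*$. Define
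\[
U_k(t)=\int_0^tu_k(s)\,ds,\qquad D_k=U_k^*-U_k,\qquad \tau=\inf\{t\ge0:u_1^*(t)+u_2^*(t)<1\}.
\]
Thus $D_k$ is the lead of $\psi^i$ in cumulative service of class $k$, and $\tau$ is the time at which $\psi^i$ begins to leave capacity unused.

\begin{lemma}\label{lem:compare}
We have $D_i\ge0$ at all times. Moreover, for every $T>0$, with $\theta=\min\{T,\tau\}$,
\begin{equation}\label{eq:key}
J_T(u)-J_T(u^*)\ \ge\ \int_0^\theta\bigl[G_j(\theta-s)-G_i(\theta-s)\bigr]\,D_i(s)\,ds .
\end{equation}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main} Part (1)}\label{sec:part1}

The formula
\[
G_k(t)=\int_0^{\kappa_kt}e^{-v/r_k}\,dv
\]
shows that $G_1\le G_2$ when $\kappa_1\le\kappa_2$ and $r_1<r_2$. With $i=1$, the integrand in \eqref{eq:key} is therefore nonnegative. Hence $J_T(u)\ge J_T(u^*)$ for every initial state, every admissible $u$ and every $T>0$.\qed

\subsection{Proof of Theorem \ref{thm:main} Part (2)}\label{sec:part2}

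We start with empty return queues. By \eqref{eq:dyn}, every admissible allocation then satisfies
\begin{equation}\label{eq:bounds}
q_k^p(t)\ge q_k^p(0)-t,\qquad U_k(t)\le\frac{q_k^p(0)}{1-r_k},
\end{equation}
the second bound because $0\le q_k^p+q_k^r=q_k^p(0)-(1-r_k)U_k$. By the first bound, a fixed priority policy for class $k$ has $u_k=1$ on $[0,q_k^p(0))$, and $\tau\ge\max_kq_k^p(0)$. By the second, $\tau\le\sum_kq_k^p(0)/(1-r_k)$.

\subsubsection{Small Initial Loads}

Let $u$ come from any fixed priority policy for class 1, and take $i=2$. Since $G_k(0)=0$ and $G_1'(0)=\kappa_1>\kappa_2=G_2'(0)$, we have $G_1>G_2$ on some interval $(0,\delta]$. Start from $q_1^p(0)=q_2^p(0)=\eps:=(1-r_2)\delta/2$, so that $0<\theta\le\tau\le\delta$. The bracket in \eqref{eq:key} is then positive for $0\le s<\theta$. Also $D_2\ge0$, and $D_2(s)=s$ on $[0,\eps]$. Hence $J_T(u)>J_T(u^*)$ for every $T>0$.

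\subsubsection{Large Initial Loads}

Let $u$ come from any fixed priority policy for class 2, and take $i=1$. Choose $0<a<L-T_0$, and start from $q_1^p(0)=a$ and $q_2^p(0)=L$. For $T\ge L$ we have $\theta\ge L$. Since $U_1^*(a)=a$ and $U_1(L)=0$, we have $D_1\ge a$ on $[a,L]$. By Lemma~\ref{lem:compare} and \eqref{eq:bounds}, $0\le D_1\le a/(1-r_1)$ at all times. Inserting $G_2(t)-G_1(t)\ge r_2-r_1-e^{-\gamma_2t}$ into \eqref{eq:key} gives
\[
J_T(u)-J_T(u^*)\ \ge\ a(r_2-r_1)(L-a)-\frac{a}{(1-r_1)\gamma_2}
\ =\ a(r_2-r_1)(L-a-T_0)\ >\ 0 .
\]
Together, the two cases cover all fixed priority policies.\qed

\subsection{Proof of the Supplementary Lemma}\label{sec:lemma}

Let $R_k(t)=\int_0^t\gamma_kq_k^r(s)\,ds$ be the cumulative returns of class $k$. By \eqref{eq:dyn},
\[
q_k^p=q_k^p(0)-U_k+R_k,\qquad \dot R_k+\gamma_kR_k=\gamma_kq_k^r(0)+\kappa_kU_k .
\]
Solve the second equation under $u$ and under $u^*$, and subtract. Since $G_k'(t)=\kappa_ke^{-\gamma_kt}$, the first equation gives
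\begin{equation}\label{eq:diff}
q_k^p(t)-q_k^{p*}(t)=D_k(t)-\int_0^tG_k'(t-s)D_k(s)\,ds .
\end{equation}

\paragraph{Step 1: the favored class is never behind.}
Suppose that $D_i$ has a minimum $m<0$ on some interval $[0,t_1]$, and let $t>0$ be the first time at which it is attained. By \eqref{eq:diff},
\[
q_i^p(t)-q_i^{p*}(t)\le m\bigl(1-G_i(t)\bigr)<0 .
\]
As $q_i^p(t)\ge0$, it follows that $q_i^{p*}(t)>0$. So $u_i^*=1\ge u_i$ near $t$, and $D_i$ is nondecreasing there. Then $D_i\le m$ just before $t$, contrary to the choice of $t$. Hence $D_i\ge0$.

\paragraph{Step 2: the priority policy incurs no cost after $\tau$.}
Let $t_0$ be any time with $u_1^*(t_0)+u_2^*(t_0)<1$. By \eqref{eq:prio}, at $t_0$ both primary queues are empty and the total inflow $\gamma_1q_1^{r*}+\gamma_2q_2^{r*}$ is below $1$. By \eqref{eq:dyn},
\[
\frac{d}{dt}\bigl(q_k^{r*}+r_kq_k^{p*}\bigr)=-(1-r_k)\gamma_kq_k^{r*}\le0 .
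\]
Thus $q_k^{r*}(t)\le q_k^{r*}(t_0)$ for $t\ge t_0$, and the total inflow stays below $1$. Since $\psi^i$ uses full capacity whenever $q_1^{p*}+q_2^{p*}>0$, after $t_0$ this sum decreases wherever it is positive. It therefore stays at zero. As $t_0$ can be taken arbitrarily close to $\tau$, no cost accrues after $\tau$.

\paragraph{Step 3: comparison up to $\theta$.}
Step 2 gives $J_T(u^*)=J_\theta(u^*)$, and admissibility gives $J_T(u)\ge J_\theta(u)$. Integrating \eqref{eq:diff} over $[0,\theta]$ and summing over $k$, we obtain
\begin{align*}
J_T(u)-J_T(u^*)&\ge\sum_{k=1}^2\int_0^\theta\bigl[1-G_k(\theta-s)\bigr]D_k(s)\,ds\\
&=\int_0^\theta\bigl[1-G_j(\theta-s)\bigr]\bigl(D_1(s)+D_2(s)\bigr)\,ds
+\int_0^\theta\bigl[G_j(\theta-s)-G_i(\theta-s)\bigr]D_i(s)\,ds .
\end{align*}
For $s\le\tau$ we have $D_1(s)+D_2(s)=s-U_1(s)-U_2(s)\ge0$. Since $G_j<1$, the first integral in the last line is nonnegative, and \eqref{eq:key} follows.\qed

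\end{document}
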